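\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}

\title{Randomized Block Newton Algorithm for $\ell_0$-Regularized Optimization\\
with Polylogarithmic Iteration Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-type methods for $\ell_0$-regularized optimization are known to identify a support after finitely many iterations. We show that polylogarithmically many iterations suffice, without any restricted isometry or incoherence assumption. For least squares of rank $N$, a randomized method that solves linear systems only with principal blocks of the Hessian finds an exact $\tau$-stationary point after $(\log N\kappa)^{O(1/\varepsilon)}$ solves. Here $\kappa$ measures the conditioning of a column basis. The step size can be as large as $N^{-(1+\varepsilon)/2}/L$, up to logarithmic factors, where $L$ is the largest diagonal entry of the Hessian. The existing convergence theory of subspace and block Newton methods assumes $\tau=O(1/n)$ in dimension $n$. The output is also a certified global minimizer over all subsets of its own support, for a smaller penalty. In contrast, Newton iterations that select the block by hard thresholding can need $\Omega(n)$ steps on polynomially conditioned problems, for every continuation schedule.
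\end{abstract}

\noindent\textbf{Keywords:} sparse optimization, Newton method, iteration complexity, support identification, randomized pivoting

\section{Introduction}

Sparse models are used in compressed sensing, variable selection and the identification of dynamical systems. A basic way to compute them is to solve the $\ell_0$-regularized problem
\begin{equation}\label{L0}
\min_{x\in\R^n}\ F_\lambda(x):=f(x)+\lambda\|x\|_0 .
\end{equation}
Here $\lambda>0$, $\|x\|_0$ is the number of nonzero entries of $x$, and $f$ is a $C^2$ function with $f_*:=\inf f>-\infty$. The main example is $f(x)=\frac12\|Ax-y\|^2$. Sparse least squares is NP-hard \cite{Nat}; see \cite{LMW} for recent hardness of approximation. Algorithms for \eqref{L0} therefore aim at a $\tau$-stationary point, that is, a fixed point of the proximal gradient map with step size $\tau$.

First-order methods for this task include iterative hard thresholding (IHT, \cite{BD,Lu}) and forward-backward splitting \cite{ABS}. Even after the support is fixed, their iteration counts grow polynomially with the condition number. Second-order methods solve a linear system on the current support instead. Examples are hard thresholding pursuit (HTP, \cite{Fou,BFH}), the primal dual active set method with continuation (PDASC, \cite{JJL}), and support detection and root finding (SDAR, \cite{HJLL}). Their iteration bounds rest on restricted isometry, incoherence or similar conditions on $A$.

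Much less is known without such conditions. Sequentially thresholded least squares stops within $n$ linear solves, and Zhang and Schaeffer \cite{ZS} showed that this is sharp. The subspace Newton method of Zhou, Pan and Xiu (NL0R, \cite{ZPX}) converges globally and is locally quadratic. Ye and Li (MBNL0R, \cite{YL}) kept both properties while using only a principal block of the Hessian. Both analyses assume $\tau=O(1/n)$. Both obtain their fast rate only after the support has settled, and neither says how long this takes. Yet in the compressed sensing tables of \cite{YL}, both methods use between 16 and 21 iterations for all $n$ from 6000 to 20000. This suggests a question. Can a block Newton method reach a $\tau$-stationary point in a number of iterations that hardly depends on the dimension or the conditioning, for \emph{every} matrix?

In this paper we answer the question affirmatively for least squares, and more generally when the Hessian stays within a constant factor of a fixed matrix. We propose a randomized block Newton method (RBNL0R) with the following guarantees. The starting block has size $N$ and conditioning $\kappa$, the largest diagonal entry of the Hessian is at most $L$, and $\varepsilon\in(0,1]$ is fixed.
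\begin{itemize}
\item In $(\log N\kappa)^{O(1/\varepsilon)}$ iterations, the method prunes the starting block to a model that is globally optimal for \eqref{L0} among all of its own submodels. It increases $f$ by at most $N^{1+\varepsilon}\lambda$ times logarithmic factors (Theorem~\ref{thm:main}).
\item In the same number of iterations it finds an exact $\tau$-stationary point whenever $\tau L\le N^{-(1+\varepsilon)/2}$, up to logarithmic factors (Theorem~\ref{thm:stat}). For $\tau L\le N^{-1-\varepsilon}$, with $N$ the rank and again up to logarithmic factors, this point can be made at least as good as any given point (Theorem~\ref{thm:descent}).
\item Newton iterations that choose the block by hard thresholding need $\Omega(n)$ steps on some instances with $\kappa=\mathrm{poly}(n,1/\tau)$, however the thresholds are varied (Theorem~\ref{thm:lower}).
\end{itemize}
To our knowledge, no earlier iteration bound for $\tau$-stationarity is polylogarithmic in both the dimension and the condition number.

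Several ingredients are borrowed. Decreasing thresholds are standard in continuation methods \cite{JJL}. Our sampling rule is adaptive sampling \cite{DRVW}, also called randomly pivoted Cholesky \cite{CETW}, applied to a scaled inverse Hessian. Discarding conflicting samples follows Luby \cite{Luby}, and random well-conditioned subsets go back to Bourgain and Tzafriri \cite{BT}. Small multiplicative steps controlled by a matrix exponential are used in parallel positive semidefinite programming \cite{PT}. We also use the dyadic argument of Rademacher and Menshov \cite{KS}. The new idea is to maintain a diagonal lower bound on the Hessian block by random deletions, and to use it to stop cascades of support changes.

Section 2 collects the preliminaries. Section 3 describes the method, and Section 4 proves its global convergence and complexity. Section 5 contains the lower bound for thresholding, and Section 6 concludes.

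\medskip\noindent\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$ and $\R^T=\{x\in\R^n:\supp(x)\subseteq T\}$. The symbols $x_T$, $\nabla_Tf$ and $H_T$ denote subvectors and the principal submatrix indexed by $T$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|x\|_H^2=x^\top Hx$, and $\preceq$ is the semidefinite order. Logarithms are natural unless a base is shown. The letter $C$ stands for absolute constants, and $C_\varepsilon$ for constants that depend only on $\varepsilon$.

\section{Preliminaries}

We first recall the notion of stationarity used in \cite{ZPX,YL}.

\begin{definition}
For $\tau>0$, a point $x$ is \emph{$\tau$-stationary} if $x\in\mathrm{Prox}_{\tau\lambda\|\cdot\|_0}(x-\tau\nabla f(x))$. This proximal map is hard thresholding at $\sqrt{2\tau\lambda}$, so the condition reads
\begin{equation}\label{stat}
\begin{cases}
\nabla_if(x)=0\ \text{ and }\ |x_i|\ge\sqrt{2\tau\lambda}, & i\in\supp(x),\\
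|\nabla_if(x)|\le\sqrt{2\lambda/\tau}, & i\notin\supp(x).
\end{cases}
\end{equation}
\end{definition}

The next assumption is in force throughout Sections 2--4.

\begin{assumption}\label{ass}
We are given $H\succeq0$ and $\omega\ge1$ with $\omega^{-1}H\preceq\nabla^2f(x)\preceq H$ for all $x$, and a number $L\ge\max_iH_{ii}$.
\end{assumption}

Least squares satisfies this with $H=A^\top A$ and $\omega=1$ for every $A$. So does $f(x)=\phi(Ax)$ with $H=A^\top A$ and a general $\omega$, if $\omega^{-1}I\preceq\nabla^2\phi\preceq I$.

Call $T\subseteq[n]$ \emph{independent} if $H_T\succ0$. In that case $f$ has a unique minimizer on $\R^T$, which we denote by $x^T$. We take block minimizations to be exact, as in HTP. For quadratic $f$, the point $x^T$ is reached from any $z\in\R^T$ by one block Newton step,
\begin{equation}\label{newton}
\nabla_T^2f(z)\,(x^T-z)_T=-\nabla_Tf(z).
\end{equation}

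\begin{lemma}\label{lem:basic}
Let $T$ be independent, $x=x^T$ and $G=H_T^{-1}$.
\begin{enumerate}
\item[(i)] For $z\in\R^T$, we have $\|z-x\|_H^2\le2\omega\,(f(z)-f(x))$.
\item[(ii)] For $U\subseteq T$, we have $f(x^{T\setminus U})-f(x)\le\frac12x_U^\top(G_U)^{-1}x_U$.
\item[(iii)] For $z\in\R^T$, we have $\|\nabla f(z)-\nabla f(x)\|_\infty^2\le2L(f(z)-f(x))$. For $z\in\R^n$, we have $\|\nabla f(z)\|_\infty^2\le2L(f(z)-f_*)$.
\item[(iv)] If $T$ is a maximal independent subset of $V\subseteq[n]$, then $x$ minimizes $f$ on $\R^V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\nabla_Tf(x)=0$, Taylor's formula gives, for $z\in\R^T$,
\[
\tfrac1{2\omega}\|z-x\|_H^2\le f(z)-f(x)\le\tfrac12\|z-x\|_H^2 .
\]
The left inequality is (i). The right one gives (ii) when $z_T=x_T-G_{T,U}(G_U)^{-1}x_U$, a vector that vanishes on $U$.

A step of length $|\nabla_jf(z)|/L$ along coordinate $j$ lowers $f$ by at least $|\nabla_jf(z)|^2/(2L)$. This proves the second part of (iii). For the first part, apply the same argument to the convex function $f-\langle\nabla f(x),\cdot\rangle$. It is minimized at $x$ and agrees with $f$ on $\R^T$.

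In (iv), $\R^V$ is the sum of $\R^T$ and $\R^V\cap\ker H$. Along any line with direction in $\ker H$, the function $f$ is affine and bounded below, hence constant.
\end{proof}

We use the matrix Chernoff inequality in the following form. It follows from \cite[Theorem 1.1]{Tropp} by fixing the Laplace parameter at $1/B$ and using $e-1\le2$.

\begin{proposition}\label{prop:chernoff}
Let $X_1,X_2,\dots$ be finitely many independent positive semidefinite matrices of order at most $N$. Suppose that $\|X_i\|\le B$ and $\|\sum_i\E X_i\|\le v$. Then for every $\Lambda>0$,
\[
\Pr\Big\{\Big\|\sum_iX_i\Big\|>2v+B\Lambda\Big\}\le Ne^{-\Lambda}.
\]
\end{proposition}

Lemma~\ref{lem:basic} already gives a slow method. Start from a maximal independent set, of size $N=\rank H$. Delete one index with $|x_i|<\sqrt{2\tau\lambda}$, minimize again, and repeat. Since $G_{ii}\ge1/L$, each deletion raises $f$ by at most $\tau\lambda L$. By part (iii), the final point is $\tau$-stationary if $\tau L\le N^{-1/2}$. This can take $N$ iterations, because one deletion may move a huge coefficient to almost zero. Deleting all small coefficients at once does not remove this difficulty, as Section 5 shows. Our aim is to cover nearly the same range of $\tau$ in polylogarithmically many iterations.

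\section{Randomized Block Newton Method}

The method keeps a block $T$ and weights $w_i>0$. With $W=\Diag(w)$, it tries to maintain
\begin{equation}\label{inv}
H_T\succeq W_T .
\end{equation}
We measure a coefficient by $w_ix_i^2$ in place of $x_i^2$. Under \eqref{inv}, a small increase of $f$ can change only a few coefficients substantially in this measure. That is what stops a cascade.

An index is a \emph{candidate} if $w_ix_i^2$ is below the current threshold. We cannot afford to delete every candidate, because its weight may be far too small. Instead, we raise the weights of all candidates slightly and delete a random subset of them. The subset is chosen so that the deletions offset the growth of $W$ in \eqref{inv}. As \eqref{inv} implies $w_i\le L$, no index can be a candidate more than polylogarithmically many times.

The input is a nonempty independent set $T_0$, a number $0<\mu\le\lambda_{\min}(H_{T_0})$, a target level $\gamma>0$, and $\varepsilon\in(0,1]$. Put
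\[
N=|T_0|,\qquad\kappa=L/\mu\ge1 .
\]
For an integer $\rho\ge2$ and a large absolute constant $C_0\ge2$, define
\begin{equation}\label{par}
\begin{gathered}
\Lambda=C_0\log\big(2N\rho\log(2\kappa)\big),\qquad
\alpha=2^{-14}\Lambda^{-3},\qquad
R=\lceil3\alpha^{-1}\log(\kappa\Lambda)\rceil,\\
K=2\rho R,\qquad d=\lfloor\log_2K\rfloor+1,\qquad a=\omega d^2R,\qquad\nu=\lfloor\log_\rho N\rfloor+1 .
\end{gathered}
\end{equation}
We take the smallest $\rho$ with $a\le\rho^\varepsilon$; it exists by Lemma~\ref{lem:par} below. The method has $\nu$ levels. Level $\ell$ uses the threshold $\theta_\ell$ and ends when at most $N_\ell$ candidates remain, where
\[
\theta_\ell=\gamma a^{\nu-\ell},\qquad N_\ell=N\rho^{-\ell}\qquad(0\le\ell\le\nu).
\]
Note that $\theta_\nu=\gamma$ and $N_\nu<1$. For the current block $T$ and a subset $S\subseteq T$, write
\[
G=H_T^{-1},\qquad\Gamma_{ij}=\frac{G_{ij}}{\sqrt{G_{ii}G_{jj}}},\qquad
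\chi_i=\sum_{j\in S\setminus\{i\}}\Gamma_{ij}^2\quad(i\in S).
\]

\begin{algorithm}[H]
\caption{Randomized Block Newton Algorithm (RBNL0R)}\label{alg}
\begin{description}
\item[S0.] Set $T=T_0$, $\ell=1$, and $w_i=\mu/\Lambda$ for $i\in T_0$.
\item[S1.] Compute $x=x^T$ and $J=\{i\in T:w_ix_i^2\le\theta_\ell\}$. If $|J|>N_\ell$, go to S2. Otherwise, return $x$ if $\ell=\nu$; if $\ell<\nu$, increase $\ell$ by one and repeat S1.
\item[S2.] If $K$ iterations have been made at this level, report failure. Otherwise compute estimates $s_i$ of $G_{ii}$. Form $S$ by taking each $i\in J$ independently with probability $q_i=\min\{1,\,w_is_i/(512\Lambda)\}$.
\item[S3.] Compute estimates $\tilde\chi_i$ of $\chi_i$ and set $S'=\{i\in S:\tilde\chi_i\le1/(32\Lambda)\}$. Form $U$ by taking each $i\in S'$ independently with probability $1/4$.
\item[S4.] Multiply $w_i$ by $1+\alpha$ for all $i\in J$. Replace $T$ by $T\setminus U$ and go to S1.
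\end{description}
\end{algorithm}

An \emph{iteration} is one pass through S2--S4, so a run has at most $\nu K$ iterations. We call the estimates \emph{accurate} if
\[
|s_i-G_{ii}|\le G_{ii}/10,\qquad\chi_i/2\le\tilde\chi_i\le2\chi_i .
\]
Given everything that precedes it, each $s_i$ must be accurate with probability at least $1-e^{-\Lambda}$. The same is required of each $\tilde\chi_i$, given $S$ and accurate $s_j$. Exact values, obtained from one inversion of $H_T$, qualify. A few Newton systems are also enough.

\begin{lemma}\label{lem:est}
If a factorization $H=A^\top A$ is given, the estimates of one iteration can be computed from $O(\Lambda)$ linear systems with matrix $H_T$.
\end{lemma}

\begin{proof}
Let $X\ge0$ satisfy $\E X^2\le12(\E X)^2$. By the Chebyshev and Hoeffding inequalities, a median of means of $O(\Lambda)$ copies of $X$ has relative error at most $1/10$ with probability at least $1-e^{-\Lambda}$.

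For a standard Gaussian vector $\zeta$, the vector $z=H_T^{-1}(A^\top\zeta)_T$ is Gaussian with covariance $G$. So $X=z_i^2$ yields $s_i$.

Next put $\hat\chi_i=\sum_{j\in S\setminus\{i\}}G_{ij}^2/(s_is_j)$. Draw a uniformly random subset $V\subseteq S$ and fresh standard Gaussians $\zeta_j$, and set
\[
z=H_T^{-1}\sum_{j\in V}\frac{\zeta_je_j}{\sqrt{s_j}},\qquad X=4\cdot\mathbf 1_{\{i\notin V\}}\,\frac{z_i^2}{s_i}.
\]
Then $\E X=\hat\chi_i$. Given $V\not\ni i$, the Gaussian $z_i/\sqrt{s_i}$ has variance at most $\hat\chi_i$, so $\E X^2\le12\hat\chi_i^2$. If the $s_j$ are accurate, an estimate of $\hat\chi_i$ with relative error $1/10$ is within a factor $2$ of $\chi_i$. In both constructions, one solve serves all indices $i$.
\end{proof}

\begin{lemma}[Size of the parameters]\label{lem:par}
Let $\mathcal L=\omega\log(3N\kappa)$ and $\delta=Ne^{-\Lambda}$. The integer $\rho$ exists, and
\[
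R\le C_\varepsilon\mathcal L^5,\qquad\nu K\Lambda\le C_\varepsilon\mathcal L^{7+7/\varepsilon}.
\]
If $C_0$ is large enough, then also
\begin{equation}\label{small}
\nu\le\Lambda,\qquad(3\nu K+3)\,\delta\le1/4 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Lambda\ge C_0$ and $\nu\le\log_2(2N)\le\Lambda$. Since $\log(\kappa\Lambda)\le C\Lambda\log(2\kappa)$,
\[
N\nu K\le C\Lambda^5N\rho\log(2\kappa)\le C\Lambda^5e^{\Lambda/C_0},
\]
with $C$ independent of $C_0$. This gives \eqref{small} for large $C_0$, which we now fix.

Put $l=\log(3N\kappa)$ and $h=1+\log\rho$. For every $\rho\ge2$, each of $\Lambda$, $\log(\kappa\Lambda)$ and $d$ is at most $Clh$. Hence $R\le C(lh)^4$ and $a\le C\omega(lh)^6\le C_\varepsilon\mathcal L^6\rho^{\varepsilon/7}$. So the smallest admissible $\rho$ exists and is at most $C_\varepsilon\mathcal L^{7/\varepsilon}$. For this $\rho$ we have $h^5\le C_\varepsilon\mathcal L$. Both bounds follow, since $\nu\le2l$.
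\end{proof}

\section{Global convergence}

We first show that the deleted set is cheap to delete, and that on average it covers the directions in which the weights grow. In a given iteration, put
\[
b_i=H_T^{-1/2}e_i,\qquad u_i=\frac{b_i}{\|b_i\|},\qquad
M=\sum_{i\in T}w_ib_ib_i^\top=H_T^{-1/2}W_TH_T^{-1/2}.
\]
Then $\|b_i\|^2=G_{ii}$ and $\langle u_i,u_j\rangle=\Gamma_{ij}$, and \eqref{inv} is equivalent to $M\preceq I$. Let $P$ be the orthogonal projector onto $\mathrm{span}\{b_i:i\in U\}$, and let
\[
Y=4\sum_{i\in U}x_i^2/G_{ii}.
\]

\begin{lemma}[One iteration]\label{lem:step}
Suppose that an iteration at level $\ell$ starts from a state satisfying \eqref{inv}, and that its estimates $s_i$ are accurate. Conditionally on everything before the choice of $S$, the following hold.
\begin{enumerate}
\item[(i)] With probability at least $1-2\delta$, we have $\Gamma_U\succeq I/8$. In that case $f(x^{T\setminus U})-f(x^T)\le Y$.
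\item[(ii)] $\E Y\le\theta_\ell|J|/(256\Lambda)$.
\item[(iii)] $\E P\succeq\alpha\Lambda\sum_{i\in J}w_ib_ib_i^\top$.
\end{enumerate}
\end{lemma}

\begin{proof}
From $M\preceq I$ we get $w_iG_{ii}\le1$. So the cap at $1$ in $q_i$ is inactive, and
\begin{equation}\label{q}
\frac{w_iG_{ii}}{1024\Lambda}\le q_i\le\frac{w_iG_{ii}}{256\Lambda},\qquad
\sum_{i\in J}q_iu_iu_i^\top\preceq\frac{M}{256\Lambda}\preceq\frac{I}{256\Lambda}.
\end{equation}

(i) Fix $S$. Let $Q$ be the spectral projector of $\Gamma_S$ for its eigenvalues below $1/2$. Then
\[
\Gamma_S\succeq\tfrac12(I-Q),\qquad Q\preceq4(I-\Gamma_S)^2 .
\]
The second relation gives $Q_{ii}\le4\chi_i$. With probability at least $1-\delta$, all $\tilde\chi_i$ are accurate. Then every $i\in S'$ has $\chi_i\le1/(16\Lambda)$, and hence $Q_{ii}\le1/(4\Lambda)$.

Fix such a set $S'$. We have $\|Q_U\|=\|\sum_{i\in U}Qe_ie_i^\top Q\|$. The summands are selected independently, each has norm at most $1/(4\Lambda)$, and the mean of the sum is at most $Q/4$. By Proposition~\ref{prop:chernoff}, $\|Q_U\|\le3/4$ with probability at least $1-\delta$. Then $\Gamma_U\succeq\frac12(I-Q_U)\succeq I/8$. The bound on $f$ follows from Lemma~\ref{lem:basic}(ii).

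(ii) We have $\Pr\{i\in U\}\le q_i/4$. By \eqref{q} and the definition of $J$,
\[
\E Y\le\sum_{i\in J}\frac{q_ix_i^2}{G_{ii}}\le\sum_{i\in J}\frac{w_ix_i^2}{256\Lambda}\le\frac{\theta_\ell|J|}{256\Lambda}.
\]

(iii) Let $\mathcal E$ be the event $\|\sum_{j\in S}u_ju_j^\top\|\le2\Lambda$. On $\mathcal E$, the matrix $\sum_{j\in U}u_ju_j^\top$ has norm at most $2\Lambda$ and the same range as $P$. Therefore
\begin{equation}\label{Plow}
P\succeq\frac{\mathbf 1_{\mathcal E}}{2\Lambda}\sum_{j\in U}u_ju_j^\top .
\end{equation}
Fix $i\in J$ and condition on $i\in S$. By \eqref{q},
\[
\E\chi_i\le\sum_{j\in J}q_j\langle u_i,u_j\rangle^2\le\frac1{256\Lambda}.
\]
So $\chi_i\le1/(64\Lambda)$ with probability at least $3/4$. If this holds and $\tilde\chi_i$ is accurate, then $i\in S'$. Next apply Proposition~\ref{prop:chernoff} to the indices $j\ne i$. With probability at least $1-\delta$,
\[
\Big\|\sum_{j\in S}u_ju_j^\top\Big\|\le1+\frac1{128\Lambda}+\Lambda\le2\Lambda .
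\]
Since $\delta\le1/8$ by \eqref{small}, removing the conditioning gives
\[
\Pr\{i\in U,\ \mathcal E\}\ge q_i\cdot\big(\tfrac34-2\delta\big)\cdot\tfrac14\ge\frac{q_i}8 .
\]
Now \eqref{Plow} and \eqref{q} yield
\[
\E P\succeq\frac1{16\Lambda}\sum_{i\in J}q_iu_iu_i^\top\succeq\frac1{2^{14}\Lambda^2}\sum_{i\in J}w_ib_ib_i^\top,
\]
which is (iii).
\end{proof}

For the analysis only, we \emph{interrupt} the run at the first of the following events.
\begin{enumerate}
\item[(A1)] Some $s_i$ is inaccurate. We then stop before choosing $S$ and set $Y=0$.
\item[(A2)] An iteration is completed in which $\Gamma_U\succeq I/8$ fails.
\item[(A3)] An iteration ends in a state that violates \eqref{inv}.
\end{enumerate}
Initially $M\preceq I/\Lambda$. So, under this convention, every iteration starts from a state that satisfies \eqref{inv}.

\begin{lemma}[The invariant persists]\label{lem:inv}
The run is interrupted with probability at most $1/4$. Up to the interruption or the end of the run, each index belongs to $J$ in at most $R$ iterations.
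\end{lemma}

\begin{proof}
Let $Z=\tr\exp(\Lambda M)$, with $Z=0$ when $T=\emptyset$. We show that $Z$, stopped when the run is interrupted or ends, is a supermartingale.

Consider an iteration with accurate $s_i$. Let $W'$ contain the raised weights, and put
\[
M'=H_T^{-1/2}W'_TH_T^{-1/2}=M+\alpha\sum_{i\in J}w_ib_ib_i^\top .
\]
This matrix is determined before $S$ is drawn. The eigenvalues of the next matrix $M^+$ are the generalized eigenvalues of the pair $(W'_{T\setminus U},H_{T\setminus U})$. The substitution $v=H_T^{1/2}z_T$ maps $\R^{T\setminus U}$ onto $\ker P$. It turns the two quadratic forms into $v^\top M'v$ and $\|v\|^2$. Hence these eigenvalues are those of the compression of $M'$ to $\ker P$.

Let $(v_j)$ be an orthonormal eigenbasis of this compression. Jensen's inequality gives
\[
Z^+=\sum_j\exp(\Lambda v_j^\top M'v_j)\le\sum_jv_j^\top e^{\Lambda M'}v_j=\tr\big((I-P)e^{\Lambda M'}\big).
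\]
Lemma~\ref{lem:step}(iii) says that $\E P\succeq\Lambda(M'-M)$. Thus
\[
\E Z^+\le\tr e^{\Lambda M'}+\tr\big(e^{\Lambda M'}(\Lambda M-\Lambda M')\big)\le\tr e^{\Lambda M}=Z .
\]
The last step is the tangent inequality at $\Lambda M'$ for the convex function $X\mapsto\tr e^X$.

Initially $Z\le eN$, while (A3) forces $Z>e^\Lambda$. By the maximal inequality for nonnegative supermartingales, (A3) has probability at most $e\delta\le3\delta$. In each iteration, (A1) has probability at most $\delta$ and (A2) at most $2\delta$. The first claim now follows from \eqref{small}.

Suppose that $i\in J$ in some iteration, and that $i$ was a candidate in $t$ earlier iterations. By \eqref{inv},
\[
(\mu/\Lambda)(1+\alpha)^t=w_i\le H_{ii}\le L .
\]
So $t\le2\alpha^{-1}\log(\kappa\Lambda)$, and $t+1\le R$.
\end{proof}

The next lemma bounds how far the coefficients move at any time during a level. Its dependence on the length of the level is only logarithmic.

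\begin{lemma}[Maximal movement]\label{lem:max}
Let $V_0\supseteq V_1\supseteq\dots\supseteq V_\sigma$ be independent sets, with $\sigma\le K$, and put $x^k=x^{V_k}$. If $H_{V_0}\succeq\Diag(\bar w)$ with $\bar w\ge0$, then
\[
\sum_{i\in V_0}\bar w_i\max_{0\le k\le\sigma}(x_i^k-x_i^0)^2\le2\omega d^2\big(f(x^\sigma)-f(x^0)\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the family of intervals $[j2^h,(j+1)2^h]\subseteq[0,\sigma]$ with integers $j\ge0$ and $0\le h<d$. By binary expansion, each $[0,k]$ splits into at most $d$ members of $\mathcal D$. The Cauchy--Schwarz inequality gives
\[
\max_k(x_i^k-x_i^0)^2\le d\sum_{[p,p']\in\mathcal D}(x_i^{p'}-x_i^p)^2 .
\]
By the hypothesis and Lemma~\ref{lem:basic}(i), each interval satisfies
\[
\sum_i\bar w_i(x_i^{p'}-x_i^p)^2\le\|x^{p'}-x^p\|_H^2\le2\omega\big(f(x^{p'})-f(x^p)\big).
\]
The values $f(x^k)$ are nondecreasing. So, for each of the $d$ lengths, the increments of $f$ sum to at most $f(x^\sigma)-f(x^0)$.
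\end{proof}

\begin{lemma}[Cascades stop]\label{lem:level}
With probability at least $1/2$, the run is not interrupted and the following holds for every level $\ell$. The level ends after fewer than $K$ iterations, and it increases $f$ by at most
\[
\Delta_\ell:=R\,\theta_\ell N_{\ell-1}/32 .
\]
\end{lemma}

\begin{proof}
Suppose that level $\ell$ is reached. Let $x^k$ and $J_k$ be the point and the candidate set after $k$ iterations of this level, and number its iterations $0,1,\dots$. Call iteration $k$ \emph{tame} if
\[
|J_0\cup\dots\cup J_k|\le2N_{\ell-1}.
\]
Tameness is known before the iteration starts, and the tame iterations form an initial segment. Let $\sigma$ be their number. By Lemma~\ref{lem:inv},
\begin{equation}\label{count}
\sum_{k<\sigma}|J_k|\le2N_{\ell-1}R .
\end{equation}
Every iteration has $|J_k|>N_\ell=N_{\ell-1}/\rho$. Hence $\sigma<2\rho R=K$.

Let $Y_k$ be the value of $Y$ in iteration $k$. Lemma~\ref{lem:step}(ii) and \eqref{count} give
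\[
\E\sum_{k<\sigma}Y_k\le\frac{2N_{\ell-1}R\,\theta_\ell}{256\Lambda}=\frac{\Delta_\ell}{4\Lambda}.
\]
So this sum exceeds $\Delta_\ell$ with probability at most $1/(4\Lambda)$. There are $\nu\le\Lambda$ levels. By Lemma~\ref{lem:inv}, with probability at least $1/2$ there is no interruption and none of these sums exceeds its bound. We work on this event. Lemma~\ref{lem:step}(i) then gives
\begin{equation}\label{energy}
f(x^\sigma)-f(x^0)\le\Delta_\ell .
\end{equation}

It remains to show that the level ends after its $\sigma$ tame iterations. Suppose that it does not. Since $\sigma<K$, iteration $\sigma$ is started, and it is not tame.

Let $\bar w$ be the weights at the start of the level. At most $N_{\ell-1}$ indices of the block at that time satisfy $\bar w_i(x_i^0)^2\le\theta_{\ell-1}$. For $\ell=1$ this is trivial, and for $\ell>1$ it is the exit test of the previous level. Hence more than $N_{\ell-1}$ indices $i\in J_0\cup\dots\cup J_\sigma$ have $\bar w_i(x_i^0)^2>\theta_{\ell-1}$.

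Take such an index $i$, and let $k\le\sigma$ be the first time that $i\in J_k$. Its weight still equals $\bar w_i$ at that time. Since $a\ge4$,
\[
\bar w_i(x_i^k)^2\le\theta_\ell\le\theta_{\ell-1}/4,
\qquad\text{and so}\qquad
\bar w_i(x_i^k-x_i^0)^2>\theta_{\ell-1}/4 .
\]
Sum over these indices, and use Lemma~\ref{lem:max}, \eqref{energy} and $a=\omega d^2R$. We obtain
\[
\frac{N_{\ell-1}\theta_{\ell-1}}4<2\omega d^2\Delta_\ell=\frac{a\,\theta_\ell N_{\ell-1}}{16}=\frac{N_{\ell-1}\theta_{\ell-1}}{16},
\]
a contradiction.
\end{proof}

We can now state the main result. It does not involve a step size.

\begin{theorem}[Polylogarithmic identification of a certified support]\label{thm:main}
Let Assumption~\ref{ass} hold. Let $T_0$ be any nonempty independent set, $\gamma>0$ and $\varepsilon\in(0,1]$. RBNL0R makes at most
\begin{equation}\label{bound}
C_\varepsilon\big(\omega\log(3N\kappa)\big)^{7+7/\varepsilon}
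\end{equation}
iterations. For least squares, \eqref{bound} also bounds the total number of linear systems, each of which has a principal block of the Hessian as its matrix. With probability at least $1/2$, the method returns $x=x^T$ with $\supp(x)=T\subseteq T_0$ and the following properties.
\begin{enumerate}
\item[(i)] $f(x)-f(x^{T_0})\le\gamma RN^{1+\varepsilon}/16$, where $R\le C_\varepsilon(\omega\log(3N\kappa))^5$.
\item[(ii)] $H_T\succ\gamma\,\Diag(x_T)^{-2}$. In particular, $x_i^2>\gamma/L$ for all $i\in T$.
\item[(iii)] The point $x$ is the unique global minimizer of $f+\frac{\gamma}{2\omega}\|\cdot\|_0$ on $\R^T$.
\end{enumerate}
\end{theorem}

\begin{proof}
The counts follow from \eqref{newton} and Lemmas~\ref{lem:est} and~\ref{lem:par}. Work on the event of Lemma~\ref{lem:level}. Then the method returns a point.

The numbers $\Delta_\ell$ decrease by the factor $a\rho\ge2$ from one level to the next. Also $a^{\nu-1}\le\rho^{\varepsilon(\nu-1)}\le N^\varepsilon$. Therefore
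\[
f(x)-f(x^{T_0})\le2\Delta_1=\frac{R\gamma a^{\nu-1}N}{16}\le\frac{\gamma RN^{1+\varepsilon}}{16},
\]
which is (i).

Since $N_\nu<1$, no candidate remains at the end. Thus $w_ix_i^2>\gamma$ for every $i\in T$. Together with \eqref{inv}, this proves $\supp(x)=T$ and (ii).

Finally, let $z\in\R^T$ with $z\ne x$. Lemma~\ref{lem:basic}(i) and (ii) of this theorem give
\[
f(z)-f(x)>\frac\gamma{2\omega}\sum_{i\in T}\frac{(z_i-x_i)^2}{x_i^2}\ge\frac\gamma{2\omega}\big(\|x\|_0-\|z\|_0\big).
\]
This proves (iii).
\end{proof}

With $\gamma=2\omega\lambda$, one matrix inequality certifies that none of the $2^{|T|}$ submodels improves $F_\lambda$. Properties (i) and (ii) can be tested directly. So $t$ independent runs reduce the failure probability to $2^{-t}$.

\begin{theorem}[Global convergence to a $\tau$-stationary point]\label{thm:stat}
Let Assumption~\ref{ass} hold. Let $T_0$ be a nonempty independent set with
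\begin{equation}\label{start}
\|\nabla f(x^{T_0})\|_\infty\le\tfrac12\sqrt{2\lambda/\tau}.
\end{equation}
Every maximal independent subset of $[n]$ satisfies \eqref{start}, and has $N=\rank H$. Suppose that
\begin{equation}\label{tau}
\tau L\le\big(RN^{1+\varepsilon}\big)^{-1/2}.
\end{equation}
Then, with probability at least $1/2$, RBNL0R with $\gamma=2\tau\lambda L$ returns an exact $\tau$-stationary point of \eqref{L0} within the bound \eqref{bound}.
\end{theorem}

\begin{proof}
A maximal independent set has $\nabla f(x^{T_0})=0$, by Lemma~\ref{lem:basic}(iv). Let $x$ be as in Theorem~\ref{thm:main}. On its support, $\nabla_if(x)=0$ and $x_i^2>\gamma/L=2\tau\lambda$. By Lemma~\ref{lem:basic}(iii) and \eqref{tau},
\[
\|\nabla f(x)-\nabla f(x^{T_0})\|_\infty^2\le2L\cdot\frac{2\tau\lambda L\,RN^{1+\varepsilon}}{16}\le\frac18\cdot\frac{2\lambda}\tau .
\]
With \eqref{start}, this gives $\|\nabla f(x)\|_\infty<\sqrt{2\lambda/\tau}$. So \eqref{stat} holds.
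\end{proof}

The bound \eqref{bound} does not depend on $\lambda$, on the initial objective gap, or on the magnitudes of the coefficients. To see which step sizes are covered, consider least squares with $\log\kappa=N^{o(1)}$ and $N$ large. Then \eqref{tau} holds whenever $\tau L\le N^{-1/2-\varepsilon}$. This includes two cases of interest.
\begin{itemize}
\item The analysis in \cite{YL} requires $\tau<1/(2n\|A\|^2)$. All these step sizes are covered with $\varepsilon=1/2$.
\item Suppose that $A\in\R^{m\times n}$ has rank $m$ and unit columns, and that $n\ge m^{3/2+\varepsilon}$. Then $L=1$ and $\|A\|^2\ge n/m\ge m^{1/2+\varepsilon}$. So the whole standard range $\tau\le1/\|A\|^2$ of IHT is covered.
\end{itemize}
Matrix inversion has polylogarithmic arithmetic depth \cite{Csanky}. Hence, for least squares with $T_0$ given and $\kappa\le\mathrm{poly}(n)$, the entire method runs in polylogarithmic parallel time.

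For smaller step sizes, the stationary point can be made at least as good as any prescribed point, such as the output of another sparse solver. Given $\bar x\in\R^n$, let $T'$ and $T''$ be maximal independent subsets of $\supp(\bar x)$ and of $[n]$, respectively. Let $\hat x$ be whichever of $x^{T'}$ and $x^{T''}$ has the smaller value of $F_\lambda$.

\begin{theorem}[Descent from an arbitrary point]\label{thm:descent}
Let Assumption~\ref{ass} hold, and let $\tau L\rank H\le1$. Then $F_\lambda(\hat x)\le F_\lambda(\bar x)$. If $\hat x$ is not $\tau$-stationary, run RBNL0R with $T_0=\supp(\hat x)$ and $\gamma=2\tau\lambda L$. If $\tau LRN^{1+\varepsilon}\le1$, then with probability at least $1/2$ it returns a $\tau$-stationary point $x$ with $F_\lambda(x)<F_\lambda(\bar x)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:basic}(iv) gives $F_\lambda(x^{T'})\le F_\lambda(\bar x)$ and $F_\lambda(x^{T''})\le f_*+\lambda\rank H$. By Lemma~\ref{lem:basic}(iii), every $z$ with $F_\lambda(z)\le F_\lambda(\hat x)$ satisfies
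\begin{equation}\label{auto}
\|\nabla f(z)\|_\infty^2\le2L\lambda\rank H\le2\lambda/\tau .
\end{equation}
Note that $\hat x=x^{T_0}$. So if $\hat x$ is not $\tau$-stationary, it has an entry with $0<\hat x_i^2<2\tau\lambda$. The point $x$ of Theorem~\ref{thm:main} has no such entry, and therefore $T\ne T_0$. By Theorem~\ref{thm:main}(i),
\[
F_\lambda(x)\le F_\lambda(\hat x)+\lambda/8-\lambda<F_\lambda(\hat x).
\]
Now \eqref{auto} applies to $x$, and \eqref{stat} follows.
\end{proof}

\section{Comparison with thresholding methods}

The usual way to choose the block is to threshold a gradient step. With exact Newton steps on a quadratic, this gives
\begin{equation}\label{thr}
T_{k+1}=\big\{i:\ |x_i^k-\tau_k\nabla_if(x^k)|\ge t_k\big\},\qquad x^{k+1}=x^{T_{k+1}} .
\end{equation}
We allow arbitrary $\tau_k,t_k>0$, chosen with full knowledge of $f$. This includes every continuation schedule $t_k=\sqrt{2\tau_k\lambda_k}$.

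\begin{theorem}[Thresholding needs linearly many iterations]\label{thm:lower}
Let $n=3p$ with $p\ge2$, and let $0<\tau\le1$ and $\lambda>0$. There is a quadratic $f$ with
\[
\frac{\tau^2}{Cn^3}\,I\preceq\nabla^2f\preceq I
\]
and the following property. If \eqref{thr} starts from $x^0=x^{T_0}$ with $T_0=\emptyset$ or $T_0=[n]$, then for every choice of $(\tau_k,t_k)$, none of $x^0,\dots,x^{p-2}$ is $\tau$-stationary.
\end{theorem}

\begin{proof}
Replacing $f(x)$ by $c^2f(x/c)$ preserves the Hessian. So we may assume $\sqrt{2\tau\lambda}=1$, and the two thresholds in \eqref{stat} become $1$ and $1/\tau$. Put $D=5p/\tau$ and $\eta=1/(20\sqrt p)$. We take $f(y,z)=f_1(y)+f_2(z)$ with $y\in\R^p$ and $z\in\R^{2p}$. The first part is slow to build up, and the second is slow to prune.

\emph{The first part.} Let $f_1(y)=\frac18\sum_{i=1}^p(y_i-y_{i-1})^2$, where $y_0:=D$. Its Hessian lies between $I/(4p^2)$ and $I$. Let $h_k$ be the largest $h$ such that $T_k$ contains the indices of $y_1,\dots,y_h$. If $h_k=p$, then all $y_i^k$ equal $D$. If $h_k<p$, then
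\[
y_i^k=D\max\Big\{0,\,1-\frac i{h_k+1}\Big\}.
\]
In this case $\nabla f_1(y^k)$ has a single nonzero entry. It is at position $h_k+1$ and has modulus $D/(4(h_k+1))>1/\tau$. Consequently:
\begin{enumerate}
\item[(a)] $x^k$ is not $\tau$-stationary when $h_k<p$;
\item[(b)] $h_{k+1}\le h_k+1$ always, and $h_{k+1}\le1$ when $t_k>D$.
\end{enumerate}

\emph{The second part.} Index $z$ by pairs $(z_{j,+},z_{j,-})$ for $j\in[p]$. For $\xi=(v_j,r_{j,+},r_{j,-})_{j\in[p]}\in\R^{3p}$, define the affine map $z(\xi)=z(0)+B\xi$ by
\begin{equation}\label{chain}
z_{j,\pm}=\frac D\eta(v_{j-1}-2\eta)\pm(v_j-3\eta)+r_{j,\pm},\qquad v_0:=2\eta .
\end{equation}
Let $f_2(z)=\frac12\min\{\|\xi\|^2:z(\xi)=z\}$. Its Hessian is $(BB^\top)^{-1}$. The columns of $B$ for the variables $r_{j,\pm}$ form an identity matrix, and those for the $v_j$ are mutually orthogonal. Hence
\[
I\preceq BB^\top\preceq(3+2D^2/\eta^2)I,
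\]
which gives the stated bounds on $\nabla^2f$.

A block minimizer of $f_2$ is $z(\xi)$, where $\xi$ has least norm subject to $z(\xi)$ vanishing off the block. The choice $v_j=2\eta$, $r_{j,\pm}=\pm\eta$ gives $z=0$. So this least-norm vector always satisfies $\|\xi\|\le\eta\sqrt{6p}$, and therefore
\begin{equation}\label{tiny}
|\pm(v_j-3\eta)+r_{j,\pm}|\le\eta\big(3+2\sqrt{6p}\big)\le0.4 .
\end{equation}

We claim that every $\tau$-stationary point has $z=0$. Such a point is the block minimizer on its own support. Suppose that $j$ is the first pair that is not entirely zero. If one of its entries is zero, the other has modulus at most $0.8$, by \eqref{chain} and \eqref{tiny}. This contradicts \eqref{stat}.

So both entries are nonzero. We show that $v_{j-1}=2\eta$. For $j=1$ this is the definition of $v_0$. For $j\ge2$, write $r_{j-1,\pm}=r'\pm r''$. The two constraints of pair $j-1$ are equivalent to their sum and their difference. The variables $v_{j-1}$ and $r''$ occur in only one constraint, namely the difference $v_{j-1}+r''=3\eta$. Minimizing $v_{j-1}^2+2(r'')^2$ gives $v_{j-1}=2\eta$. By \eqref{tiny}, both entries of pair $j$ then have modulus at most $0.4$. This again contradicts \eqref{stat}, and the claim follows.

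Next suppose that a block contains all pairs with index at least $j$. Then the least-norm $\xi$ has $v_i=r_{i,\pm}=0$ for $i\ge j$. Hence:
\begin{enumerate}
\item[(c)] all entries of the pairs with index at least $j+1$ equal $-2D\mp3\eta$, and so have modulus greater than $D$.
\end{enumerate}

\emph{Conclusion.} Let $k\le p-2$. If $T_0=\emptyset$, or if $t_i>D$ for some $i<k$, then $h_k\le k$ by (b), and (a) applies. Otherwise $T_0=[n]$ and $t_i\le D$ for all $i<k$. By (c) and induction, $T_k$ contains all pairs with index at least $k+1$. By (c) once more, pair $p$ of $x^k$ is nonzero. By the claim, $x^k$ is not $\tau$-stationary.
\end{proof}

When started from $0$, the methods IHT, NL0R and MBNL0R need at least $p$ iterations on the same instance. None of them selects a new index at which both $x_i$ and $\nabla_if(x)$ vanish, so $y^k$ is supported on $[k]$. On the other hand, take $\tau=n^{-c}$ for any fixed $c>1/2$, with $n$ large. Then $\kappa$ is polynomial in $n$, and Theorem~\ref{thm:stat} applies with $T_0=[n]$. RBNL0R solves these instances with $(\log n)^{O(1)}$ iterations.

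\section{Conclusion}

We have shown that, for polynomially small step sizes, the global phase of a block Newton method for \eqref{L0} can be made polylogarithmic in both the dimension and the condition number. The method uses only principal blocks of the Hessian, and its output is certified to be optimal among all subsets of its support. Selection of the block by hard thresholding cannot achieve this iteration count.

The result has limits. It needs Assumption~\ref{ass}, so it does not cover all the functions treated in \cite{ZPX,YL}. The starting block may be as large as the rank. The constants are large, and we make no claim about practical speed. The main open question is whether polylogarithmically many iterations also suffice when $\tau L$ is much larger than $N^{-1/2}$. In that range the increase of $f$ no longer controls the gradient, and deleted indices may have to be restored.

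\end{document}
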